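\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The query complexity of entropy regularized\\ mean-field optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

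\begin{document}
\maketitle

\begin{abstract}
We determine the cost of minimizing an entropy regularized functional of a probability measure under the standard assumptions for mean-field Langevin algorithms: linear convexity, smoothness in the $1$-Wasserstein distance, and a uniform log-Sobolev inequality. Let $\kappa$ be the condition number and $d$ the dimension, both above polylogarithmic thresholds. Sampling within total variation distance $\epsilon$ of the minimizer takes $\kappa^2d/\epsilon^2$ gradient queries, up to subpolynomial factors. The lower bound holds for every randomized algorithm, and its exponent of $\kappa$ is twice that of ordinary sampling. We also show that about $\kappa d/\epsilon^2$ particles are necessary, however many iterations are allowed. A proximal particle algorithm without momentum attains both bounds.
\end{abstract}

\section{Introduction}

Noisy gradient descent on a wide two-layer neural network approximates the mean-field Langevin dynamics \citep{mei,hu}. This dynamics solves an entropy regularized mean-field optimization (EMO) problem, in which the unknown is a probability measure on $\R^d$. It converges exponentially fast if the objective is convex and a uniform log-Sobolev inequality (LSI) holds \citep{chizat,nws}. An implementation moves $N$ particles for $K$ iterations, so it evaluates $NK$ gradients. The critical parameter is the ratio $\kappa$ of the smoothness constant to the LSI constant, which is very large at low temperature.

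\citet{suzuki} bounded $N$ and $K$ for the overdamped algorithm. \citet{fw} asked whether momentum helps in the worst case. Building on \citet{clrw}, they gave an underdamped algorithm with $N\approx\kappa^2d/\epsilon^2$ and $K\approx\kappa^2d^{1/2}/\epsilon$ for total variation (TV) error $\epsilon$. They left open how far the dependence of $N$ and $K$ on the LSI constant can be improved. \citet{kook} reduced the exponent of $\kappa$ in $NK$ from $4$ to $5/2$.

Comparing upper bounds cannot show that momentum helps, nor where such improvements must stop. For a linear objective, EMO is ordinary sampling, whose cost under an LSI is now known to be $\kappa$ up to subpolynomial factors \citep{guo,zs}. We know of no published lower bound that uses the nonlinearity.

\subsubsection*{A summary of our work}
We find the optimal exponents of $\kappa$, $d$ and $\epsilon$ simultaneously, when $\kappa$ and $d$ exceed polylogarithmic thresholds.
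\begin{enumerate}
\item Every algorithm needs $\widetilde\Omega(\kappa^2d/\epsilon^2)$ queries, even if it is given the nonlinear part of the objective (Theorem~\ref{thm:Q}). This is our main result.
\item Every algorithm needs $\widetilde\Omega(\kappa d/\epsilon^2)$ particles, even with unlimited queries (Theorem~\ref{thm:N}).
\item A method without momentum succeeds with $O(\kappa d/\epsilon^2)$ particles and $\kappa(\kappa d/\epsilon)^{o(1)}$ iterations (Theorems~\ref{thm:ideal} and~\ref{thm:upper}).
\end{enumerate}
Thus the optimal query count is $(\kappa^2d/\epsilon^2)^{1+o(1)}$, and momentum cannot improve any of its exponents.

\paragraph{Organization} Section~\ref{sec:pre} sets up the problem and reviews related work. Section~\ref{sec:main} states the theorems and sketches their proofs. Section~\ref{sec:app} applies them to existing methods, and Section~\ref{sec:disc} lists what remains open. Full proofs are in the appendices.

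\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\mathcal P_2(\R^d)$ for the probability measures with finite second moment, $\ip{f}{\mu}=\int f\dd\mu$, and $\gamma_k=\cN(0,I_k)$. The symbols $W_p$, $\KL$ and $\FI$ denote the Wasserstein distance, relative entropy and relative Fisher information. We set $\Ent(\mu)=\int\mu\log\mu$ and $\Ent_\pi(g)=\int g\log(g/\ip{g}{\pi})\dd\pi$. The empirical measure of $\bx=(x^1,\dots,x^N)$ is $\mu_\bx$. Unless used as an index, $c$ and $C$ are positive universal constants that may change between lines. A tilde hides powers of
\[
\ell:=\log(\kappa d/\epsilon).
\]

\subsection{Background}
The EMO problem is to minimize $\cF(\mu)=F(\mu)+\Ent(\mu)$ over $\mathcal P_2(\R^d)$. Let $F'(\nu):\R^d\to\R$ be the first variation of $F$ at $\nu$, normalized to vanish at the origin. Its gradient $\nabla F'(\nu)$ is the intrinsic derivative. The \emph{proximal Gibbs distribution} of $\nu$ is $\hat\nu\propto\exp(-F'(\nu))$.

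The minimizer solves $\mu_*=\hat\mu_*$ \citep{hu}. We take the existence of this fixed point as part of the problem, and check it for the functionals that we construct. Substituting the density of $\mu_*$ gives
\begin{equation}\label{eq:gap}
\cF(\mu)-\cF(\mu_*)=\Delta(\mu)+\KL(\mu\|\mu_*),\qquad
\Delta(\mu):=F(\mu)-F(\mu_*)-\ip{F'(\mu_*)}{\mu-\mu_*}.
\end{equation}
If $F$ is convex then $\Delta\ge0$, so any fixed point is the unique minimizer.

\subsection{Definitions and assumptions}
A measure $\pi$ satisfies the LSI with constant $\alpha$ if $\KL(\mu\|\pi)\le\FI(\mu\|\pi)/(2\alpha)$ for all $\mu$. We use the following standard facts \citep{bgl}. The LSI passes to product measures. It implies Poincar\'e's inequality $\Var_\pi f\le\alpha^{-1}\int\|\nabla f\|^2\dd\pi$ and Talagrand's inequality $W_2^2(\mu,\pi)\le2\KL(\mu\|\pi)/\alpha$. Tilting $\pi$ by $e^g$ with $|g|\le1$ loses at most a factor $e^2$ in $\alpha$ (Holley--Stroock).

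\begin{assumption}[Convexity]\label{a:cvx}
$F$ is convex along linear interpolations of measures.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:sm}
For all $\nu,\nu',x,x'$,
\[
\|\nabla F'(\nu)(x)-\nabla F'(\nu')(x')\|\le L\big(W_1(\nu,\nu')+\|x-x'\|\big).
\]
Moreover $\bx\mapsto F(\mu_\bx)$ is $C^2$ for every $N$.
\end{assumption}
\begin{assumption}[LSI]\label{a:lsi}
Every $\hat\nu$ satisfies the LSI with constant $\alpha\le L$.
\end{assumption}
\begin{assumption}[Gradient at the origin]\label{a:0}
$\|\nabla F'(\nu)(0)\|\le L/\sqrt\alpha$ for all $\nu$.
\end{assumption}

Put $\kappa=L/\alpha$. Up to a dilation of $\R^d$, this class depends only on $\kappa$ and $d$. For $\alpha=1$ these are Assumptions 2.1--2.4 of \citet{fw}, with a qualitative $C^2$ condition added. We need that condition only to apply Theorem~\ref{thm:guo} below.

\begin{definition}[Oracle model]
A \emph{query} is a pair $(\nu,x)$ with $\nu$ finitely supported. Its answer is the value and gradient of $F'(\nu)$ at $x$. An algorithm knows $L,\alpha,d,\epsilon$, makes randomized adaptive queries with unlimited computation between them, and outputs a point. It is \emph{$\epsilon$-accurate} if the law of that point is within TV distance $\epsilon$ of $\mu_*$ for every $F$ satisfying Assumptions~\ref{a:cvx}--\ref{a:0}. It \emph{uses $Q$ queries and $N$ particles} if every run makes at most $Q$ queries, each at a measure with at most $N$ atoms.
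\end{definition}

An \emph{iteration} of a particle method evaluates $\nabla F'(\mu_\bx)(x^i)$ for $i=1,\dots,N$. Hence $K$ iterations cost $NK$ queries.

\subsection{Related work}
\emph{Particle approximation.} \citet{crw} proved propagation of chaos for convex $F$ through an LSI with an additive defect. Our Lemma~\ref{lem:def} follows their argument, with a defect linear in $\kappa$. \citet{kook} showed that the one-particle marginal of the $N$-particle Gibbs measure has KL error $O(\kappa d/N)$. For neural networks with bounded units, \citet{nitanda} obtained an error independent of $\alpha$. Faster rates in $N$ hold under stronger regularity \citep{rw,sharrock}.

\emph{Samplers.} The proximal sampler was developed by \citet{lst} and \citet{ccsw}; see \citet{wib} for its behavior in Fisher information. We implement its steps with the following result, which builds on \citet{openai}.

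\begin{theorem}[{\citealp[Theorem 1]{guo}}]\label{thm:guo}
Let $V\in C^2(\R^n)$, $n\ge2$, have a $\beta$-Lipschitz gradient, and let $\pi\propto e^{-V}$ satisfy the LSI with constant $\beta/\kappa_0$. For every $\theta>0$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. Given $x_0$ and $0<\delta<1/4$, an algorithm samples within TV distance $\delta$ of $\pi$ using at most $C_\theta\kappa_0(n+\kappa_0+\delta^{-1}+\|\nabla V(x_0)\|^2/\beta)^\theta$ gradient queries.
\end{theorem}

Under additional hypotheses, the $N$-particle Gibbs measure satisfies an LSI uniformly in $N$ \citep{wang,cnz}. When that constant is comparable to $\alpha$, our upper bound already follows from Theorem~\ref{thm:guo} and \citet{kook}. Our contribution to the upper bound is to dispense with those hypotheses.

\emph{Lower bounds.} Hiding mass in a small region is a known device \citep{cgll}. \citet{zs} use it to prove that linear problems need $\Omega(\kappa)$ queries when $d\gtrsim\log^2\kappa$. Codes of large dual distance are a standard source of hardness in property testing \citep{bhr}. Maxima over exponentially many codewords appear in lower bounds for stochastic convex optimization \citep{feldman}. We combine these ideas so that two costs multiply while the corresponding smoothness constants only add.

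\section{Optimal query and particle complexity}\label{sec:main}

We describe the algorithm in the normalization $\alpha=1$, $L=\kappa$. Let $U(\bx)=NF(\mu_\bx)$. Then $\nabla_{x^i}U(\bx)=\nabla F'(\mu_\bx)(x^i)$, so one evaluation of $\nabla U$ is one iteration. Algorithm~\ref{alg} is the proximal sampler for $U$.

\begin{algorithm}[h]
\caption{$N$-particle proximal algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(4\kappa)$ and draw $\bx_0\sim\gamma_{Nd}$.
\FOR{$j=0,\dots,k-1$}
\STATE Draw $\by_j\sim\cN(\bx_j,\eta I_{Nd})$.
\STATE Draw $\bx_{j+1}$ from the density proportional to $\exp\big(-U(\bx)-\|\bx-\by_j\|^2/(2\eta)\big)$.
\ENDFOR
\RETURN $x_k^1$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
The lower bounds hold in the range
\begin{equation}\label{eq:range}
0<\epsilon\le1/10,\qquad d\ge C_0\,\ell,\qquad \kappa\ge C_0\,\ell^{11},
\end{equation}
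where $C_0$ is a sufficiently large universal constant. We have not optimized the powers of $\ell$.

\begin{theorem}[Number of queries]\label{thm:Q}
Under \eqref{eq:range}, every $\epsilon$-accurate algorithm uses
\[
Q\ge \frac{c}{\ell^{21}}\cdot\frac{\kappa^2d}{\epsilon^2}
\]
queries, whatever its number of particles. This remains true for functionals $F(\nu)=\ip{V}{\nu}+I(\nu)$ in which $I$ is fixed and known, and a query at $x$ returns $V(x)$ and all derivatives of $V$ at $x$.
\end{theorem}

\begin{theorem}[Number of particles]\label{thm:N}
Under \eqref{eq:range}, every $\epsilon$-accurate algorithm uses
\[
N\ge \frac{c}{\ell^{4}}\cdot\frac{\kappa d}{\epsilon^2}
\]
particles, whatever its number of queries.
\end{theorem}

The upper bounds do not require \eqref{eq:range}.

\begin{theorem}[Exact proximal steps]\label{thm:ideal}
Let Assumptions~\ref{a:cvx}--\ref{a:0} hold and let $N\ge16\kappa$. The law $\mu_k$ of the output of Algorithm~\ref{alg} satisfies
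\[
\cF(\mu_k)-\cF(\mu_*)\le21\kappa^2d\Big(1+\frac1{16\kappa}\Big)^{-k}+\frac{9\kappa d}{N}.
\]
\end{theorem}

\begin{theorem}[Implemented proximal steps]\label{thm:upper}
Let $\theta>0$ and $0<\epsilon<1$. Algorithm~\ref{alg} has an $\epsilon$-accurate implementation with
\[
N=\Big\lceil\frac{20\kappa d}{\epsilon^2}\Big\rceil\ \text{ particles}\qquad\text{and}\qquad K\le C_\theta\,\kappa\Big(\frac{\kappa d}{\epsilon}\Big)^{\theta}\ \text{ iterations},
\]
where $C_\theta$ depends only on $\theta$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Result}&\textbf{Particles}&\textbf{Iterations}&\textbf{Queries}\\
\midrule
\citet{fw}&$\kappa^2d/\epsilon^2$&$\kappa^2d^{1/2}/\epsilon$&$\kappa^4d^{3/2}/\epsilon^3$\\
\citet{kook}&$\kappa d/\epsilon^2$&$\kappa^{3/2}d^{1/2}/\epsilon$&$\kappa^{5/2}d^{3/2}/\epsilon^3$\\
Theorem~\ref{thm:upper}&$\kappa d/\epsilon^2$&$\kappa$&$\kappa^2d/\epsilon^2$\\
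\midrule
Lower bound of \citet{zs}&--&--&$\kappa$\\
Lower bounds, Theorems~\ref{thm:Q} and~\ref{thm:N}&$\kappa d/\epsilon^2$&$\kappa^2d/(N\epsilon^2)$&$\kappa^2d/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Cost of TV error $\epsilon$, up to subpolynomial factors. Earlier bounds are as reported by their authors. The iteration bound of \citet{kook} also assumes an LSI uniform in $N$.}\label{tab}
\end{table}

\subsection{Proof sketches}
For Theorem~\ref{thm:Q} we take $m\approx\kappa$ and first work in dimension $O(\ell)$. We hide a word $\xi\in\{\pm1\}^m$ in the potential $V$. The word lies in one of two codes $\cC_+$ and $\cC_-$. These codes are far apart in Hamming distance, but any $m/10$ letters of a random codeword are uniform in both.

\emph{Each letter is expensive to read.} We divide space into cells, each with $m$ possible sites for a narrow well. A site is occupied with probability $(1\pm\delta\xi_i)/m$, where $i$ and the sign depend on the cell. A query inspects one site, so reading a letter takes about $m/\delta^2$ queries. Telling the codes apart takes about $m^2/\delta^2$. The wells are narrow in only two coordinates. The borderline Sobolev inequality in the plane then shows that they cost only logarithms in the LSI constant. Their curvature is $\widetilde O(m)$.

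\emph{The minimizer decodes the word.} Each well holds a constant fraction of the mass of a typical cell, so $e^{-V}$ is correlated with $\xi$. We let $I$ be a soft maximum, over all codewords, of this correlation. Selecting the correct code among $2^{O(m)}$ words again requires smoothness only $\widetilde O(m)$. The selected code shifts one Gaussian coordinate of $\mu_*$ by about $\pm\delta$.

\emph{Copies amplify the shift.} Our assumptions are preserved by sums over blocks of coordinates. With $B\approx d/\ell$ blocks, the total shift is about $\delta\sqrt B$. We may thus take $\delta\approx\epsilon/\sqrt B$, which gives $m^2/\delta^2\approx\kappa^2d/\epsilon^2$.

For Theorem~\ref{thm:N} we build two functionals that have different minimizers but agree on all measures that leave half of the cells empty. For Theorem~\ref{thm:ideal} we show that a proximal step lowers the $N$-particle free energy by a multiple of the Fisher information, and then apply the defective LSI.

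\subsection{Discussion of the complexity results}
Table~\ref{tab} compares the bounds. The optimal cost is the product of $\kappa d/\epsilon^2$, the number of particles needed to represent the mean field, and $\kappa$, the cost of one sample from a linear problem. One might hope to share work among the particles, since they all move in the same potential. Theorem~\ref{thm:Q} shows that in the worst case this saves at most a subpolynomial factor.

\section{Applications of the lower bounds}\label{sec:app}

\subsection{Underdamped particle algorithms}
Theorem~\ref{thm:Q} gives $NK=\widetilde\Omega(\kappa^2d/\epsilon^2)$ for the algorithm of \citet{fw}, for any damping, stepsize or integrator. With the optimal number of particles, this forces $K=\widetilde\Omega(\kappa)$. An accelerated count $K=\widetilde O(\sqrt\kappa)$ would require $N=\widetilde\Omega(\kappa^{3/2}d/\epsilon^2)$. Metropolis corrections are also covered, because $F(\mu_\bx)$ can be computed from $N$ queries when $I$ is known.

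\subsection{Propagation of chaos}
Let $N\le c\kappa d/(\epsilon^2\ell^4)$. The two functionals of Appendix~\ref{app:N} then have the same $N$-particle Gibbs measure, while their minimizers are at TV distance at least $4\epsilon$. For one of them, Pinsker's inequality shows that the one-particle marginal has KL error at least $8\epsilon^2$. Hence the rate $\kappa d/N$ of \citet{kook} is sharp up to logarithms in the range \eqref{eq:range}. In particular, no bound independent of the LSI constant holds for the whole class.

\subsection{Other notions of accuracy and cost}
By \eqref{eq:gap} and Pinsker's inequality, both lower bounds apply to algorithms that guarantee KL error or energy gap at most $2\epsilon^2$. Next, suppose that an $\epsilon/2$-accurate algorithm makes at most $\bar Q$ queries in expectation. Stopping it after $2\bar Q/\epsilon$ queries leaves it $\epsilon$-accurate. Therefore $\bar Q=\widetilde\Omega(\kappa^2d/\epsilon)$, and the exponents of $\kappa$ and $d$ are unchanged.

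\section{Discussion}\label{sec:disc}
We have determined the worst-case number of queries and particles for EMO in the range \eqref{eq:range}, up to subpolynomial factors. Our results do not settle three related questions. First, the hard interaction is a log-sum-exp loss of finitely many features. Quadratic interactions, such as the maximum mean discrepancy, may have a smaller exponent of $\kappa$. Second, we bound $K$ from below only through $NK$, which says little when $N$ is far above its minimum. Third, we count queries, and do not bound the arithmetic that the sampler of Theorem~\ref{thm:guo} performs between them.

\appendix

\section{Helpful lemmas}

Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $r\ge1$, we call the $M=2^r$ orthants of $\R^r$ \emph{cells} and index them by $c\in\{\pm1\}^r$. Put $\chi_c(u)=\prod_{l=1}^r\chi(rc_lu_l)$. This function vanishes, with all its derivatives, outside the open cell $c$.

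\begin{lemma}[Cutoffs]\label{lem:cut}
If $|a_c|\le1$ for all $c$, then $g=\sum_ca_c\chi_c$ satisfies $|g|\le1$, $\|\nabla g\|\le Cr^{3/2}$ and $\|\nabla^2g\|_{\mathsf{op}}\le Cr^3$. Also $\gamma_r(\chi_c=1)\ge1/(5M)$.
\end{lemma}
\begin{proof}
At most one term is active at each point. Its first and second partial derivatives are bounded by $Cr$ and $Cr^2$. For the last claim, use symmetry and the union bound $\gamma_r(\min_l|u_l|<1/r)\le2/\sqrt{2\pi}<4/5$.
\end{proof}

\begin{lemma}[Soft maximum]\label{lem:soft}
Let $(\Phi_a)$ be finitely many smooth functions with $\|\nabla\Phi_a\|\le\Lambda$, and let $\beta>0$. Then $S(\nu)=\beta^{-1}\log\sum_ae^{\beta\ip{\Phi_a}{\nu}}$ is convex. Up to a constant, $S'(\nu)=\sum_ap_a(\nu)\Phi_a$, where $p(\nu)$ is the probability vector proportional to $e^{\beta\ip{\Phi_a}{\nu}}$. Moreover
\[
\sup_x\|\nabla S'(\nu)(x)-\nabla S'(\nu')(x)\|\le\beta\Lambda^2W_1(\nu,\nu').
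\]
\end{lemma}
\begin{proof}
The first two claims are standard properties of log-sum-exp. Let $v_a=\ip{\Phi_a}{\nu'-\nu}$, so that $|v_a|\le\Lambda W_1(\nu,\nu')$. Along the segment from $\nu$ to $\nu'$ we have $\dot p_a=\beta p_a(v_a-\sum_bp_bv_b)$. By Cauchy--Schwarz, $\sum_a|\dot p_a|\le\beta\max_a|v_a|$. Integrate and multiply by $\Lambda$.
\end{proof}

\begin{lemma}[Sums over blocks]\label{lem:sum}
Split the coordinates into blocks, and let $\nu^b$ be the marginal of $\nu$ on block $b$. If each $F_b$ satisfies Assumptions~\ref{a:cvx}--\ref{a:lsi} with constants $L,\alpha$, then so does $F(\nu)=\sum_bF_b(\nu^b)$. Its minimizer is the product of the block minimizers.
\end{lemma}
\begin{proof}
We have $F'(\nu)(x)=\sum_bF_b'(\nu^b)(x^b)$. Thus $\hat\nu$ is a product measure, which gives the LSI and the fixed point. Convexity and smoothness in $x$ are immediate. For any coupling $(X,Y)$ of $\nu$ and $\nu'$, Minkowski's inequality gives
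\[
\Big(\sum_bW_1^2(\nu^b,\nu'^b)\Big)^{1/2}\le\Big(\sum_b\big(\E\|X^b-Y^b\|\big)^2\Big)^{1/2}\le\E\|X-Y\|.
\]
This proves smoothness in $\nu$.
\end{proof}

The next lemma is the Gilbert--Varshamov construction.

\begin{lemma}[Two codes]\label{lem:code}
For even $m$ there are sets $\cC_+,\cC_-\subset\{\pm1\}^m$, each of size at most $2^{m/2}$, with these properties.
\begin{enumerate}
\item[(i)] A word of $\cC_+$ and a word of $\cC_-$ differ in more than $m/10$ places.
\item[(ii)] If $\xi$ is uniform on either set and $1\le|A|\le m/10$, then $\E\prod_{i\in A}\xi_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the binary entropy bound, at most $2^{0.47m}$ subsets of $\{1,\dots,m\}$ have size at most $m/10$. We can therefore choose $v_1,\dots,v_m\in\mathbb F_2^{m/2}$ in turn, each different from every sum of at most $m/10$ earlier vectors, including the empty sum. Let $\cC_+$ be the image of the homomorphism $y\mapsto((-1)^{v_i\cdot y})_i$. It satisfies (ii) because $\sum_{i\in A}v_i\ne0$.

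The Hamming balls of radius $m/10$ around $\cC_+$ cover at most $2^{0.97m}$ words. Choose $\zeta$ outside them, and let $\cC_-=\zeta\cC_+$ under coordinatewise multiplication. This preserves (ii), and (i) holds because $\cC_+$ is a group.
\end{proof}

\begin{lemma}[The codes are hard to distinguish]\label{lem:info}
Let $m\ge4$ be even and $0<\delta\le1/2$. Consider finitely many bits $\omega_e$, each with a known label $i(e)\in\{1,\dots,m\}$ and a known sign $\sigma(e)$. Given $\xi\in\{\pm1\}^m$, let the bits be independent with
\[
\Pr(\omega_e=1)=\frac{1+\delta\sigma(e)\xi_{i(e)}}{m}.
\]
Suppose that a randomized algorithm adaptively reads at most $Q\le m^2/(240\delta)^2$ bits. Its output laws for $\xi$ uniform on $\cC_+$ and for $\xi$ uniform on $\cC_-$ are at TV distance at most $4e^{-m/14400}$.
\end{lemma}
\begin{proof}
We may fix the random seed and assume that no bit is read twice. Let $\mathsf P_\pm$ be the two laws of the transcript. Let $\mathsf P_0$ be its law when $\xi$ is uniform on the whole cube. The likelihood of a transcript factorizes over the labels. Hence, for the uniform prior, the posterior of $\xi$ is a product measure. Call its coordinate means $b_1,\dots,b_m$.

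We first show that these means stay small under $\mathsf P_0$. Condition on the past, and suppose that the next bit $\omega$ has label $i$. Only $b_i$ changes, and its increment has mean zero. Since $\omega$ takes two values, the new mean is affine in $\omega$. The increment therefore has variance
\[
\frac{\mathrm{Cov}(\xi_i,\omega)^2}{\Var(\omega)}\le\frac{(\delta/m)^2}{1/(4m)}=\frac{4\delta^2}{m}.
\]
Here we used that $\omega=1$ has conditional probability in $[1/(2m),1/2]$. Each read thus multiplies the expectation of $\prod_i(1+b_i^2)$ by at most $1+4\delta^2/m$. At the end of the run,
\[
\E_0\prod_i(1+b_i^2)\le e^{4\delta^2Q/m}\le e^{m/14400}.
\]
Let $\mathcal G$ be the event $\sum_ib_i^2\le m/3600$. Since $1+x\ge e^{x/2}$ on $[0,1]$, Markov's inequality gives $\mathsf P_0(\mathcal G^{\mathsf c})\le e^{-m/14400}$.

By Bayes' rule, the law of the transcript given $\xi$ has density $\prod_i(1+\xi_ib_i)$ with respect to $\mathsf P_0$. Expand this product and average over $\cC_\pm$. By Lemma~\ref{lem:code}(ii),
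\[
\Big|\frac{\mathrm d\mathsf P_\pm}{\mathrm d\mathsf P_0}-1\Big|
\le\sum_{|A|>m/10}\ \prod_{i\in A}|b_i|
\le e^{-m/10}\prod_i(1+e|b_i|).
\]
On $\mathcal G$ we have $\sum_i|b_i|\le m/60$, so the right side is at most $e^{-m/20}$. Therefore
\[
\|\mathsf P_\pm-\mathsf P_0\|_\TV=\E_0\Big(1-\frac{\mathrm d\mathsf P_\pm}{\mathrm d\mathsf P_0}\Big)_+\le e^{-m/14400}+e^{-m/20}.
\]
The triangle inequality completes the proof.
\end{proof}

\section{The hard functionals and verification of assumptions}

\subsection{Construction}
Assume \eqref{eq:range}, and set
\begin{equation}\label{eq:par}
r=\lceil6\ell\rceil,\qquad M=2^r,\qquad B=\Big\lfloor\frac d{r+3}\Big\rfloor,\qquad\tau=\frac{16\epsilon}{\sqrt B},\qquad\delta=2\cdot10^5\,\tau.
\end{equation}
Let $m$ be the largest power of $4$ with $C_1mr^{10}\le\kappa$. The universal constant $C_1$ is fixed in Lemma~\ref{lem:ver}. Taking $C_0$ large in terms of $C_1$ ensures that
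\begin{equation}\label{eq:sizes}
\delta\le\tfrac12,\qquad 22\le r\le m\le\kappa,\qquad M\ge(\kappa d/\epsilon)^4,\qquad 4Be^{-m/14400}<\epsilon.
\end{equation}
One block has coordinates $x=(u,z,t)\in\R^r\times\R^2\times\R$.

\paragraph{The wells.}
Divide $\mathsf S=[0,1]^2$ into $m$ equal squares with lower left corners $z_1,\dots,z_m$. Fix a smooth $\psi:\R^2\to[0,1]$, supported in $(0,1)^2$ and equal to $1$ on $[1/4,3/4]^2$. Let $\psi_j(z)=(\log m)\,\psi(\sqrt m(z-z_j))$. For an array of bits $\omega=(\omega_{cj})$, indexed by cells and squares, define
\[
W_\omega(u,z)=\sum_{c,j}\omega_{cj}\chi_c(u)\psi_j(z),\qquad \pi_\omega=Z_\omega^{-1}e^{W_\omega}\gamma_{r+2},
\]
where $Z_\omega$ is the normalizing constant. A pair $(c,j)$ with $\omega_{cj}=1$ is a \emph{well in cell $c$}. At most one term of $W_\omega$ is active at each point, so
\begin{equation}\label{eq:lin}
e^{W_\omega}=1+\sum_{c,j}\omega_{cj}\big(e^{\chi_c\psi_j}-1\big).
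\end{equation}
Since $e^{\psi_j}\le m$ and each square has area $1/m$, we also have $\int(e^{\psi_j}-1)\dd\gamma_2\le1$.

\paragraph{The interaction.}
Give each cell a label $i(c)\in\{1,\dots,m\}$ and a sign $\sigma(c)$, using every pair for exactly $M/(2m)$ cells. For $\xi\in\cC_\pm$ write $s(\xi)=\pm1$, and put
\[
\phi_i=\sum_{c:\,i(c)=i}\sigma(c)\chi_c,\qquad \Phi_\xi(x)=\sum_{i=1}^m\xi_i\phi_i(u)+s(\xi)\,t.
\]
The block functional is
\[
F_\omega(\nu)=\int\Big(\frac{\|x\|^2}2-W_\omega\Big)\dd\nu+\frac{\tau^2}{m}\log\sum_{\xi\in\cC_+\cup\cC_-}\exp\Big(\frac m\tau\ip{\Phi_\xi}{\nu}\Big).
\]
Its second term does not depend on $\omega$. By Lemma~\ref{lem:soft} with $\beta=m/\tau$,
\begin{equation}\label{eq:var}
F_\omega'(\nu)=\frac{\|x\|^2}2-W_\omega+\tau\sum_\xi p_\xi(\nu)\Phi_\xi.
\end{equation}
Hence $\hat\nu$ is a product of two factors:
\begin{itemize}
\item in $(u,z)$, the measure $\pi_\omega$ tilted by $e^g$ for some $g$ with $|g|\le\tau$;
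\item in $t$, the Gaussian $\cN(-\tau\bar s(\nu),1)$, where $\bar s(\nu)=\sum_\xi p_\xi(\nu)s(\xi)\in[-1,1]$.
\end{itemize}
The measure $\hat\nu$ depends on $\nu$ only through $p(\nu)$. Brouwer's theorem on the simplex of weights $p$ therefore gives a fixed point, which we call $\mu_\omega$.

\subsection{Verification of Assumptions~\ref{a:cvx}--\ref{a:lsi}}

\begin{lemma}[LSI for planar wells]\label{lem:lsi}
If every cell has at most $r$ wells, then $\pi_\omega$ satisfies the LSI with constant $cr^{-7}$.
\end{lemma}
\begin{proof}
Write $w=e^{W_\omega}$, $\gamma=\gamma_{r+2}$, $\pi=\pi_\omega$ and $Z=Z_\omega$. We have $w=1$ for $z\notin\mathsf S$, and
\[
1\le w\le m\le2^r,\qquad \sup_u\int(w-1)\dd\gamma_2\le r,\qquad\|\nabla_uW_\omega\|\le Cr^{5/2}.
\]
In particular $1\le Z\le1+r$. The planar Sobolev inequality states that $\|g\|_{L^q(\mathsf S)}\le C\sqrt q\,\|g\|_{H^1(\mathsf S)}$ for all $q\ge2$ \citep{trud}. The density of $\gamma_2$ is bounded above and below on $\mathsf S$. Thus, for $p\ge1$,
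\begin{equation}\label{eq:sob}
\Big(\int_{\mathsf S}|g|^{2p}\dd\gamma_2\Big)^{1/p}\le Cp\int(g^2+\|\nabla g\|^2)\dd\gamma_2.
\end{equation}

\emph{Step 1: a Poincar\'e inequality.} For fixed $u$, interpolation gives $\|w-1\|_{L^{r/(r-1)}(\gamma_2)}\le m^{1/r}r\le2r$. By H\"older's inequality and \eqref{eq:sob} with $p=r$,
\[
\int g^2w\dd\gamma_2\le Cr^2\int(g^2+\|\nabla g\|^2)\dd\gamma_2.
\]
Apply this to $g=f(u,\cdot)-\ip f\gamma$ and integrate in $u$. The Gaussian Poincar\'e inequality and $w\ge1$ give
\begin{equation}\label{eq:poi}
\Var_\pi f\le\frac{Cr^2}Z\int\|\nabla f\|^2\dd\gamma\le Cr^2\int\|\nabla f\|^2\dd\pi.
\end{equation}

\emph{Step 2: entropy in $z$.} Fix $u$. Let $g$ satisfy $\int g^2w\dd\gamma_2=1$, and put $E=\int\|\nabla g\|^2\dd\gamma_2$. Since $\int g^2\dd\gamma_2\le1$, the Gaussian LSI gives $\int g^2\log g^2\dd\gamma_2\le2E$. The measure $g^2(w-1)\gamma_2$ has mass at most one. Jensen's inequality and \eqref{eq:sob} with $p=2$ give
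\[
\int g^2\log g^2\,(w-1)\dd\gamma_2\le\log\Big(1+m\int_{\mathsf S}g^4\dd\gamma_2\Big)\le\log\big(1+Cm(1+E)^2\big)\le Cr+2E.
\]
Adding the two bounds yields $\int g^2\log g^2\,w\dd\gamma_2\le4E+Cr$.

\emph{Step 3: entropy in $u$.} Let $\int f^2w\dd\gamma=1$, and set $h(u)=\|f\sqrt w\|_{L^2(\gamma_2)}$. Apply Step 2 to $g=f(u,\cdot)/h(u)$ wherever $h(u)>0$. Multiplying by $h^2$ and integrating gives
\[
\int f^2\log f^2\,w\dd\gamma\le4\int\|\nabla_zf\|^2w\dd\gamma+Cr+\Ent_{\gamma_r}(h^2).
\]
By Cauchy--Schwarz,
\[
\|\nabla h\|^2\le\int\|\nabla_u(f\sqrt w)\|^2\dd\gamma_2\le2\int\|\nabla_uf\|^2w\dd\gamma_2+Cr^5h^2.
\]
The Gaussian LSI then gives $\Ent_{\gamma_r}(h^2)\le4\int\|\nabla_uf\|^2w\dd\gamma+Cr^5$. Also $Z\,\Ent_\pi(f^2)=\int f^2\log f^2\,w\dd\gamma+\log Z$. By homogeneity, every bounded Lipschitz $f$ satisfies
\begin{equation}\label{eq:dlsi}
\Ent_\pi(f^2)\le4\int\|\nabla f\|^2\dd\pi+Cr^5\int f^2\dd\pi.
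\end{equation}

\emph{Step 4: removing the defect.} Rothaus' lemma states that $\Ent_\pi(f^2)\le\Ent_\pi((f-\ip f\pi)^2)+2\Var_\pi f$ \citep[Lemma 5.1.4]{bgl}. With \eqref{eq:dlsi} and \eqref{eq:poi}, it gives $\Ent_\pi(f^2)\le Cr^7\int\|\nabla f\|^2\dd\pi$.
\end{proof}

\begin{lemma}\label{lem:ver}
If $C_1$ is large enough and every cell has at most $r$ wells, then $F_\omega$ satisfies Assumptions~\ref{a:cvx}--\ref{a:lsi} with $\alpha=cr^{-7}\le1$ and $L=\kappa\alpha\ge2$.
\end{lemma}
\begin{proof}
Convexity follows from Lemma~\ref{lem:soft}. The LSI follows from the description of $\hat\nu$ after \eqref{eq:var}, Lemma~\ref{lem:lsi} and the Holley--Stroock bound. By Lemma~\ref{lem:cut} and $\log m\le r\le m$,
\[
\|\nabla^2F'_\omega(\nu)\|_{\mathsf{op}}\le1+C(\log m)\big(r^3+r^{3/2}\sqrt m+m\big)+C\tau r^3\le Cmr^3.
\]
By Lemma~\ref{lem:soft} with $\Lambda=Cr^{3/2}$, the map $\nu\mapsto\nabla F'_\omega(\nu)(x)$ is Lipschitz in $W_1$ with constant $\tau(m/\tau)\Lambda^2\le Cmr^3$. Both constants are at most $\kappa\alpha\ge cC_1mr^3$ when $C_1$ is large. All functions involved are smooth.
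\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:Q}}
Given a codeword $\xi$, draw the bits of $\omega$ independently with
\begin{equation}\label{eq:law}
\Pr(\omega_{cj}=1)=\frac{1+\delta\sigma(c)\xi_{i(c)}}m.
\end{equation}
Call $\omega$ \emph{typical for $\xi$} if every cell has at most $r$ wells and
\begin{equation}\label{eq:typ}
\xi_i\ip{\phi_i}{\pi_\omega}\ge\frac{\delta}{3000\,m}\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:typ}
Under \eqref{eq:law}, $\omega$ is typical for $\xi$ with probability at least $1-\epsilon/(2B)$.
\end{lemma}
\begin{proof}
The probability that some cell has more than $r$ wells is at most $M\binom mr(2/m)^r\le4^r/r!\le1/M$, since $r\ge22$. The signs are balanced, so the total number of wells has mean $M$ and variance at most $M$. It exceeds $2M$ with probability at most $1/M$. Outside that event, \eqref{eq:lin} gives $Z_\omega\le3$.

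Define
\[
A_0=M\int\chi_c\dd\gamma_r,\qquad A_j=M\int\chi_c\big(e^{\chi_c\psi_j}-1\big)\dd\gamma_{r+2}\quad(1\le j\le m).
\]
By symmetry these numbers do not depend on $c$. For $j\ge1$ we have $A_j\le1$. Restricting the integral to the set where $\chi_c=1$ and $\psi_j=\log m$ gives
\[
A_j\ge\frac15\cdot\frac{m-1}{4m}\cdot\frac1{2\pi e}\ge\frac1{500}.
\]
Let $\bar A$ be the average of $A_1,\dots,A_m$. By \eqref{eq:lin},
\[
Y_i:=Z_\omega\ip{\phi_i}{\pi_\omega}=\frac1M\sum_{c:\,i(c)=i}\sigma(c)\Big(A_0+\sum_{j=1}^m\omega_{cj}A_j\Big).
\]
The sum has $M/m$ cells with balanced signs. Hence $\E Y_i=\delta\xi_i\bar A/m$ and $\Var Y_i\le2/(Mm)$. By Chebyshev's inequality, $\xi_iY_i\ge\delta/(1000m)$ for all $i$, except with probability at most
\[
\frac{2\cdot10^6\,m^2}{M\delta^2}\le\frac{m^2B}{M\epsilon^2}.
\]
Together with $Z_\omega\le3$, this gives \eqref{eq:typ}. The three failure probabilities sum to at most $3\kappa^2B/(M\epsilon^2)$. By \eqref{eq:sizes} and $B\le d$, this is at most $\epsilon/(2B)$.
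\end{proof}

\begin{lemma}[The minimizer identifies the code]\label{lem:dec}
If $\omega$ is typical for $\xi$, then $s(\xi)\,\bar s(\mu_\omega)\ge1/2$.
\end{lemma}
\begin{proof}
Let $\xi'$ belong to the other code, and put $g=\sum_i(\xi_i-\xi_i')\phi_i$. Then $|g|\le2$. By Lemma~\ref{lem:code}(i) and \eqref{eq:typ},
\[
\ip g{\pi_\omega}=2\sum_{i:\,\xi_i\ne\xi_i'}\xi_i\ip{\phi_i}{\pi_\omega}\ge\frac\delta{15000}\ge13\tau.
\]
Since $\mu_\omega=\hat\mu_\omega$, its $(u,z)$-marginal has a density in $[e^{-2\tau},e^{2\tau}]$ with respect to $\pi_\omega$. Thus
\[
|\ip g{\mu_\omega}-\ip g{\pi_\omega}|\le2(e^{2\tau}-1)\le8\tau.
\]
Also $|\ip t{\mu_\omega}|\le\tau$. Therefore $\ip{\Phi_\xi-\Phi_{\xi'}}{\mu_\omega}\ge13\tau-8\tau-2\tau\ge\tau$, and so $p_{\xi'}(\mu_\omega)\le e^{-m}p_\xi(\mu_\omega)\le e^{-m}$. The other code has total weight at most $2^{m/2}e^{-m}\le1/4$, which proves the claim.
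\end{proof}

We now assemble the instance. Split $\R^d$ into $B$ blocks of dimension $r+3$ and the remaining coordinates $x^0$. For $s=\pm1$, define a random functional as follows. Draw $\xi^1,\dots,\xi^B$ independently and uniformly from $\cC_s$. Draw each $\omega^b$ independently from \eqref{eq:law} with the word $\xi^b$. Let
\[
F(\nu)=\sum_{b=1}^BF_{\omega^b}(\nu^b)+\frac12\int\|x^0\|^2\dd\nu.
\]
This has the form $\ip V\nu+I(\nu)$, with the same $I$ for every draw and for both signs.

By Lemma~\ref{lem:typ}, all blocks are typical with probability at least $1-\epsilon/2$. In that case, Lemmas~\ref{lem:sum} and~\ref{lem:ver} give Assumptions~\ref{a:cvx}--\ref{a:lsi} with $L/\alpha=\kappa$. Assumption~\ref{a:0} also holds, because $\|\nabla F'(\nu)(0)\|\le\tau\sqrt B\le2$.

Let $T(x)=B^{-1/2}\sum_bt^b$. When all blocks are typical, Lemma~\ref{lem:dec} shows that $sT$ is Gaussian under $\mu_*$, with variance one and mean at most $-\tau\sqrt B/2=-8\epsilon$. The standard normal density exceeds $1/4$ on $[0,4/5]$, so
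\[
\mu_*(sT<0)\ge\tfrac12+2\epsilon.
\]

Take an $\epsilon$-accurate algorithm that uses $Q$ queries. On functionals outside the class, stop it after $Q$ queries and output any point. Let $\mathsf P_s$ be its output law on the random functional with sign $s$. Then
\[
\mathsf P_s(sT<0)\ge\Big(1-\frac\epsilon2\Big)\Big(\frac12+\epsilon\Big)\ge\frac12+\frac\epsilon2
\]
for both signs. Consequently $\|\mathsf P_+-\mathsf P_-\|_\TV\ge\epsilon$.

By \eqref{eq:var}, the answer to a query $(\nu,x)$ depends on at most one bit of each $\omega^b$, and $x$ determines which bit. The same holds for all derivatives of $V$ at $x$. Pass from $s=+1$ to $s=-1$ by changing the code of one block at a time. In each such change the other blocks are independent of the changed one, so they can be treated as part of the algorithm's random seed. If $Q\le m^2/(240\delta)^2$, then Lemma~\ref{lem:info} and \eqref{eq:sizes} give
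\[
\|\mathsf P_+-\mathsf P_-\|_\TV\le4Be^{-m/14400}<\epsilon,
\]
a contradiction. Hence
\[
Q>\frac{m^2}{(240\delta)^2}\ge\frac{c\,\kappa^2B}{r^{20}\epsilon^2}\ge\frac{c\,\kappa^2d}{\ell^{21}\epsilon^2}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:N}}\label{app:N}
Keep $B$ from \eqref{eq:par}, but now set $\tau=8\epsilon/\sqrt B\le1/10$. Let $M=2^r$ be the largest power of two with $C_2\tau^2M\ell^3\le\kappa$, where $C_2$ is a large universal constant. By \eqref{eq:range} we have $r\ge1$. Since $M\le\kappa d/\epsilon^2$, we also have $r\le3\ell$. A block now has coordinates $x=(u,t)\in\R^r\times\R$.

For a set $A$ of cells, let $\Psi_A=\sum_{c\in A}(\ip{\chi_c}{\gamma_r}-\chi_c)$, so that $|\Psi_A|\le1$. Writing $\bar t=\ip t\nu$, define for $s=\pm1$
\[
G(\nu)=\frac{\tau^2}M\log\Big(2^{-M}\sum_Ae^{100M\ip{\Psi_A}\nu}\Big)+\tau\sqrt{\tau^2+\bar t^{\,2}},\qquad H_s(\nu)=4\tau^2+s\tau\bar t.
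\]
Fix a smooth convex $\vartheta$ with $\vartheta(a)=\max(a,0)$ for $|a|\ge1$, and let
\[
F_s(\nu)=\frac12\int\|x\|^2\dd\nu+G(\nu)+\tau^2\vartheta\Big(\frac{H_s(\nu)-G(\nu)}{\tau^2}\Big).
\]

\emph{The assumptions hold.} Since $0\le\vartheta'\le1$, the last two terms form a convex function of $(G,H_s)$ that is nondecreasing in each argument. Both $G$ and $H_s$ are convex, so $F_s$ is convex. Up to a constant,
\[
F_s'=\tfrac12\|x\|^2+(1-\vartheta')G'+\vartheta'H_s'.
\]
This is $\|x\|^2/2$, plus a function of $u$ bounded by $100\tau^2\le1$, plus a linear function of $t$ with slope at most $\tau$ in absolute value. The LSI therefore holds with $\alpha=e^{-2}$.

We bound the smoothness constant with Lemmas~\ref{lem:cut} and~\ref{lem:soft}. The Hessian of $F_s'(\nu)$ has norm at most $1+C\tau^2r^3$. The map $\nu\mapsto\nabla G'(\nu)(x)$ is Lipschitz in $W_1$ with constant $1+C\tau^2Mr^3$. The variation of the factor $\vartheta'$ contributes at most
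\[
C\tau^{-2}\sup_{\nu,x}\|\nabla(H_s'-G')(\nu)(x)\|^2\le C(1+\tau^2r^3).
\]
The smoothness constant is thus at most $C(1+\tau^2Mr^3)$. This is at most $\kappa\alpha$ when $C_2$ and $C_0$ are large.

\emph{The minimizers differ.} At $\mu_s=\gamma_r\otimes\cN(-s\tau,1)$ we have $G=\sqrt2\,\tau^2$ and $H_s=3\tau^2$. Thus $\vartheta'=1$ and $F_s'(\mu_s)=\|x\|^2/2+s\tau t$. So $\mu_s=\hat\mu_s$ is the minimizer.

\emph{Small supports hide the sign.} Suppose that $\nu$ has at most $M/2$ atoms. The set $A=\{c:\ip{\chi_c}\nu=0\}$ contains at least $M/2$ cells. Lemma~\ref{lem:cut} gives $\ip{\Psi_A}\nu\ge1/10$. Therefore
\[
G(\nu)\ge(10-\log2)\tau^2+\tau|\bar t|\ge H_s(\nu)+5\tau^2.
\]
At such $\nu$ both $\vartheta$ and $\vartheta'$ vanish, so $F_s(\nu)$ and $F_s'(\nu)$ do not depend on $s$.

Now sum $F_s$ over $B$ blocks, with the quadratic potential on the remaining coordinates. By Lemma~\ref{lem:sum} and $\tau\sqrt B\le1$, both resulting functionals satisfy Assumptions~\ref{a:cvx}--\ref{a:0}. Their minimizers are Gaussians with identity covariance whose means are $16\epsilon$ apart. They are thus at TV distance at least $4\epsilon$. Taking a marginal does not increase the number of atoms. An algorithm with $N\le M/2$ therefore has the same output law for both signs, and cannot be $\epsilon$-accurate. We conclude that
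\[
N>\frac M2\ge\frac{c\,\kappa}{\tau^2\ell^3}\ge\frac{c\,\kappa d}{\ell^4\epsilon^2}.\tag*{$\square$}
\]

\section{Discretization analysis}
Normalize $\alpha=1$ and $L=\kappa$. By convexity, $e^{-U}$ is at most a constant multiple of $\mu_*^{\otimes N}$. Hence $\Pi\propto e^{-U}$ is a probability measure. For a law $P$ on $(\R^d)^N$ with $\KL(P\|\Pi)<\infty$, define
\begin{equation}\label{eq:E}
\cE(P):=\E_PU+\Ent(P)-N\cF(\mu_*)=N\,\E_P\Delta(\mu_\bx)+\KL(P\|\mu_*^{\otimes N}).
\end{equation}
The equality is proved like \eqref{eq:gap}. All terms are finite, since $\KL(P\|\mu_*^{\otimes N})<\infty$ and Talagrand's inequality then bounds the second moment of $P$. Note that $\cE(P)-\KL(P\|\Pi)$ does not depend on $P$.

\begin{lemma}[Defective LSI]\label{lem:def}
If $N\ge16\kappa$, then $\FI(P\|\Pi)\ge\frac12\big(\cE(P)-9\kappa d\big)$.
\end{lemma}
\begin{proof}
We may assume that $\FI(P\|\Pi)<\infty$. Let $\bar x$ be the mean of $\mu_*$, and put $\rho_i=\|x^i-\bar x\|$ and $R=\sum_i\E\rho_i^2$. Poincar\'e's inequality gives $\int\|x-\bar x\|^2\dd\mu_*\le d$. With Talagrand's inequality and \eqref{eq:E}, this yields
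\begin{equation}\label{eq:R}
R\le2Nd+4\cE(P).
\end{equation}
Let $P_i$ be the conditional law of $x^i$ given the other particles. Let $\nu_i=\mu_\bx+(\delta_{\bar x}-\delta_{x^i})/N$, which depends only on those other particles. The function $F'(\nu_i)-F'(\mu_\bx)$ is $\kappa\rho_i/N$-Lipschitz. By $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and the LSI for $\hat\nu_i$,
\[
\FI(P\|\Pi)=\sum_i\E\|\nabla\log P_i(x^i)+\nabla F'(\mu_\bx)(x^i)\|^2\ge\sum_i\E\,\KL(P_i\|\hat\nu_i)-\frac{\kappa^2R}{N^2}.
\]
Subtracting $\KL(\mu_*\|\hat\nu_i)\ge0$, and then using $W_1(\delta_{x^i},\mu_*)\le\rho_i+\sqrt d$, we get
\begin{align*}
\E\,\KL(P_i\|\hat\nu_i)&\ge\E\,\Ent(P_i)-\Ent(\mu_*)+\E\ip{F'(\nu_i)}{\delta_{x^i}-\mu_*}\\
&\ge\E\,\Ent(P_i)-\Ent(\mu_*)+\E\ip{F'(\mu_\bx)}{\delta_{x^i}-\mu_*}-\frac\kappa N\,\E\Big(\frac32\rho_i^2+\frac d2\Big).
\end{align*}
Sum over $i$. The chain rule gives $\sum_i\E\,\Ent(P_i)\ge\Ent(P)$, because conditioning increases negative entropy on average. Convexity gives $\ip{F'(\mu_\bx)}{\mu_\bx-\mu_*}\ge F(\mu_\bx)-F(\mu_*)$. With $\kappa/N\le1/16$ and \eqref{eq:R}, we conclude that
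\[
\FI(P\|\Pi)\ge\cE(P)-\frac{2\kappa R}N-\frac{\kappa d}2\ge\frac12\cE(P)-\frac92\kappa d.\qedhere
\]
\end{proof}

\begin{lemma}[One proximal step]\label{lem:step}
If one step of Algorithm~\ref{alg} maps $P$ to $P_+$, then
\[
\cE(P)-\cE(P_+)\ge\frac\eta2\,\FI(P_+\|\Pi).
\]
\end{lemma}
\begin{proof}
This is the reverse log-Sobolev inequality for the heat semigroup, integrated against $\Pi$. Let $P^Y$ and $\Pi^Y$ be the convolutions of $P$ and $\Pi$ with $\cN(0,\eta I)$, and let $h=\mathrm dP^Y/\mathrm d\Pi^Y$. By Bayes' rule, $P_+$ has density $H(\bx)=\int h\dd\cN(\bx,\eta I)$ with respect to $\Pi$. The probability measure $h\,\cN(\bx,\eta I)/H(\bx)$ has mean $\bx+\eta\nabla\log H(\bx)$. Talagrand's inequality for $\cN(\bx,\eta I)$ therefore gives
\[
\int h\log h\dd\cN(\bx,\eta I)-H\log H\ge\frac\eta2H\|\nabla\log H\|^2.
\]
Integrating against $\Pi$ yields $\KL(P^Y\|\Pi^Y)-\KL(P_+\|\Pi)\ge\frac\eta2\FI(P_+\|\Pi)$. Finally, $\KL(P^Y\|\Pi^Y)\le\KL(P\|\Pi)$ by data processing.
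\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}
Let $P^{(j)}$ be the law of $\bx_j$, and let $\cE_j=\cE(P^{(j)})$. Lemmas~\ref{lem:def} and~\ref{lem:step} give
\[
\Big(1+\frac1{16\kappa}\Big)(\cE_{j+1}-9\kappa d)\le\cE_j-9\kappa d.
\]
Assumptions~\ref{a:sm} and~\ref{a:0} imply $\|\nabla F'(\nu)(x)\|\le\kappa(1+\|x\|)$. Hence $\cE_0$ is finite, and
\[
\FI(P^{(0)}\|\Pi)\le N\int(\kappa+2\kappa\|x\|)^2\dd\gamma_d\le10N\kappa^2d.
\]
Lemma~\ref{lem:def} then gives $\cE_0\le21N\kappa^2d$. The law $P^{(k)}$ is exchangeable, so $\mu_k=\E\mu_{\bx_k}$. Convexity gives $\Delta(\mu_k)\le\E\Delta(\mu_{\bx_k})$. Superadditivity of relative entropy gives $N\,\KL(\mu_k\|\mu_*)\le\KL(P^{(k)}\|\mu_*^{\otimes N})$. By \eqref{eq:gap} and \eqref{eq:E}, we obtain $\cF(\mu_k)-\cF(\mu_*)\le\cE_k/N$, and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $k=\lceil17\kappa\log(21\kappa N)\rceil$. Theorem~\ref{thm:ideal} bounds the energy gap by $10\kappa d/N\le\epsilon^2/2$. By \eqref{eq:gap} and Pinsker's inequality, $\|\mu_k-\mu_*\|_\TV\le\epsilon/2$.

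Since $W_1(\mu_\bx,\mu_{\bx'})\le\|\bx-\bx'\|/\sqrt N$, the gradient of $U$ is $2\kappa$-Lipschitz. The potential in line 4 of Algorithm~\ref{alg} thus has Hessian between $2\kappa I$ and $6\kappa I$. By the Bakry--\'Emery criterion, Theorem~\ref{thm:guo} applies to it with $n=Nd$, $\beta=6\kappa$ and $\kappa_0=3$. We start that sampler at $\by_j$, where the gradient of the potential is $\nabla U(\by_j)$.

Along the exact chain we have $\cE_j\le\cE_0$. Talagrand's inequality for $\mu_*^{\otimes N}$ and the triangle inequality give $W_2^2(P^{(j)},P^{(0)})\le8\cE_0$. Hence $\E\|\by_j\|^2\le CN\kappa^2d$, and
\[
\E\|\nabla U(\by_j)\|^2\le2\kappa^2\big(N+\E\|\by_j\|^2\big)\le\Gamma:=CN\kappa^4d.
\]
The implementation stops and outputs $0$ if $\|\nabla U(\by_j)\|^2>4k\Gamma/\epsilon$. Otherwise it performs line 4 with TV error $\epsilon/(4k)$.

By Markov's inequality, the exact chain meets the stopping condition with probability at most $\epsilon/4$. Coupling the two chains step by step, we find that their outputs differ with probability at most $\epsilon/4+k\cdot\epsilon/(4k)=\epsilon/2$. The implementation is therefore $\epsilon$-accurate.

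The quantities $Nd$, $4k/\epsilon$ and $4k\Gamma/\epsilon$ are bounded by a fixed polynomial in $\kappa d/\epsilon$. Applying Theorem~\ref{thm:guo} with a sufficiently small exponent, each step uses at most $C_\theta(\kappa d/\epsilon)^{\theta/2}$ evaluations of $\nabla U$. Multiplying by $k$ gives the stated bound on $K$. \hfill$\square$

\end{document}
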